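# On Dodgson Winners in Uniformly Random Elections: Average-Case Polynomial Time with $m^{2+\epsilon}$ Voters, and Frequent Correctness with $m^{1+\epsilon}$ Voters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The winner problem for Dodgson elections is complete for parallel access to NP. Homan and Hemaspaandra [HH09] showed that a greedy heuristic usually solves it on uniformly random elections with $m$ candidates and $n\gg m^2\log m$ voters. Erdélyi et al. [EHRS07] stressed that such a guarantee is not an average-case complexity result, and that backing the heuristic with exhaustive search does not appear to produce one. We prove that, for each fixed $\epsilon>0$, the winners of uniformly random elections with $n\ge m^{2+\epsilon}$ can be found in average polynomial time in Levin's sense. The algorithm is deterministic and always correct.

We also go below the quadratic range. For $n\ge m^{1+\epsilon}$ and $\delta\ge\exp(-n^\gamma)$, where $\gamma>0$ depends only on $\epsilon$, we give an algorithm that runs in time polynomial in $n$ and $1/\delta$, is never wrong, and finds all winners and their exact score in all but a $\delta$ fraction of elections.

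## 1 Introduction

Several classical election systems are hard to evaluate, and it is natural to ask how much of this hardness survives on typical inputs. A leading example is Dodgson's system [Dod76]. It elects the candidates who need the fewest exchanges of adjacent preferences in order to beat every rival by a strict majority. Bartholdi, Tovey, and Trick [BTT89] proved its winner problem NP-hard. Hemaspaandra, Hemaspaandra, and Rothe [HHR97] proved it complete for $\mathrm P^{\mathrm{NP}}_{\parallel}$.

Homan and Hemaspaandra [HH09] analyzed a greedy heuristic that is *self-knowingly correct*: it either gives the right answer or admits failure. On a uniformly random election with $m$ candidates and $n$ voters, it fails with probability at most $2(m^2-m)e^{-n/(8m^2)}$. McCabe-Dansted, Pritchard, and Slinko [MPS08] obtained closely related results, and Xia and Zheng [XZ22] extended the analysis to semi-random elections. These analyses rest on each rival being ranked directly above the given candidate sufficiently often, and they need more than quadratically many voters.

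Erdélyi, Hemaspaandra, Rothe, and Spakowski [EHRS07] distinguished such *frequency of correctness* results from average-case complexity in the sense of Levin [Lev86]. An average-case algorithm must solve every instance, and the time it spends on unusual instances must be paid for by their rarity. In their Footnote 4 they considered whether the exponentially small failure probability above suffices for this. For the greedy heuristic backed by exhaustive search, they arrived at an exponential estimate.

There is an easy partial remedy. Replacing exhaustive search by a dynamic program with $(n+1)^m$ states gives expected polynomial time once $n\ge 8m^3\ln(n+1)$. Below the cubic range, however, the failure bound cannot pay for this fallback.

We prove two unconditional results about uniformly random elections. Both hold for each fixed $\epsilon>0$.

1. For $n\ge m^{2+\epsilon}$, the Dodgson winner problem is in Levin's class AvgP (Theorem 3.5 and Corollary 3.6). In the worst case it remains $\mathrm P^{\mathrm{NP}}_{\parallel}$-complete in this range.
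2. For $n\ge m^{1+\epsilon}$, failure probability $\delta$ can be achieved, self-knowingly, in time polynomial in $n$ and $1/\delta$, for every $\delta\ge\exp(-n^\gamma)$ (Theorem 4.9). Here $\gamma>0$ depends on $\epsilon$. Membership in AvgP would require this for every $\delta>0$, which we do not prove in this range.

The first proof shows that an atypical election has few constraints that need exact treatment, with their number proportional to $\log_n(1/\delta)$ at rarity $\delta$. The second shows that a winner loses to only about $\sqrt m$ rivals. Almost all of the corresponding constraints can be replaced by integer prices without changing the optimum, and the remaining ones fall into small independent groups.

We use some standard ideas. Dynamic programming over deficits was applied to Dodgson scores by Betzler, Guo, and Niedermeier [BGN10]. Replacing constraints by prices is Lagrangian relaxation [Geo74]. Reduced costs and the anticoncentration of random data have long been used on random integer programs; see Dyer and Frieze [DF89], Beier and Vöcking [BV06], and Borst, Dadush, and Mikulincer [BDM23]. Those polynomial-time bounds are for a fixed number of random constraints, whereas here the number of constraints grows polynomially.

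Section 2 gives the definitions. Sections 3 and 4 prove the two results, and Section 5 lists open issues. The appendix states the probability estimates we use.

## 2 Dodgson Elections and Benign Algorithm Schemes

### 2.1 Dodgson Scores as a Covering Problem

An election consists of $n$ votes, each a linear order of $m\ge2$ candidates. Fix a candidate $c$ and call the others its *rivals*. We suppress $c$ from the notation when it is clear.

The *margin* $M_d$ of a rival $d$ is the number of votes preferring $d$ to $c$ minus the number preferring $c$ to $d$. The *deficit* against $d$ is
$$D_d=\max\{0,\lfloor M_d/2\rfloor+1\}.$$
A rival has *depth* $\ell\ge1$ in a vote if it is ranked exactly $\ell$ places above $c$. A *lift vector* $k=(k_1,\dots,k_n)$ moves $c$ up by $k_i$ places in vote $i$, thereby *passing* the rivals of depth at most $k_i$. Let $q_d=q_d(k)$ be the number of votes in which $d$ is passed. Then $\sum_i k_i=\sum_d q_d$, and the Dodgson score of $c$ is [BTT89]
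$$\mathit{score}(c)=\min\Big\{\sum_i k_i \;\Big|\; q_d(k)\ge D_d\text{ for every rival }d\Big\}.\tag{1}$$
The winners are the candidates of least score.

If only $s$ constraints are present, we can go through the votes one at a time and remember $\min(q_d,D_d)$ for each constraint. This dynamic program has at most $(n+1)^s$ states per vote. It also works if each vote has its own set of permitted lifts and its own costs.

Having many voters does not help in the worst case.

**Proposition 2.1** *For each fixed $a$, the Dodgson winner problem restricted to elections with $n\ge m^a$ is $\mathrm P^{\mathrm{NP}}_{\parallel}$-complete.*

**Proof.** We reduce from the unrestricted problem [HHR97]. Given an election with $m$ candidates and $n$ votes, let $\pi$ list the old candidates with $mn$ new candidates between each two consecutive ones. Append the new candidates to the bottom of each old vote. Then add polynomially many pairs consisting of $\pi$ and its reverse. These pairs change no margin.

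Each old score is at most $(m-1)(\lfloor n/2\rfloor+1)<mn$. An old candidate already beats every new one, and passing an old rival in a new vote costs it more than $mn$. So the old scores are unchanged. Each new candidate has total deficit at least $m(\lfloor n/2\rfloor+1)$, and so it does not win. ❑

### 2.2 Random Elections and Benign Schemes

A *random election* is uniform among the $(m!)^n$ elections of its size. We generate it from independent *utilities* $u_{i,d}$, uniform in $[0,1]$, by letting vote $i$ rank the candidates by decreasing utility. We call $(u_{i,d})_{i\le n}$ the *column* of $d$.

Given the column of $c$, the margins $M_d$ are independent. Each is a sum of $n$ independent signs, with mean and variance
$$\mu_c=\sum_i(1-2u_{i,c}),\qquad \nu_c=\sum_i4u_{i,c}(1-u_{i,c}).$$
The variables $\mu_c$ are independent, with mean $0$ and variance $n/3$. Also, $\mathrm E[\nu_c]=2n/3$. Throughout, we write
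$$h=n/m.$$
The number of votes in which $d$ has depth $\ell$ is binomial with mean $h(m-\ell)/(m-1)$.

The next definition is Impagliazzo's notion [Imp95], required separately for each size of election.

**Definition 2.2** *A* benign scheme *for a range of pairs $(m,n)$ is a deterministic algorithm that takes an election in this range and a number $\delta\in(0,1)$, and has the following properties.*

1. *It runs in time polynomial in $mn$ and $1/\delta$.*
2. *It outputs either "?" or the set of all Dodgson winners together with their score.*
3. *For each $(m,n)$ in the range, it outputs "?" on a random election with probability at most $\delta$.*

*If the last property is required only for $\delta\ge\varphi(n)$, we speak of a benign scheme* down to $\varphi(n)$.

In what follows, $\epsilon$ is fixed and, without loss of generality, rational. We assume that $n$ exceeds a constant depending on $\epsilon$. Since $m\le n$, only finitely many elections are excluded, and they are solved directly.

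## 3 Average-Case Polynomial Time with $m^{2+\epsilon}$ Voters

### 3.1 A Relaxation That Certifies Itself

Let $n\ge m^{2+\epsilon}$. Put $g=n/m^2$ and $\beta=\epsilon/(2+\epsilon)$, so that $g\ge n^\beta$ and $h=gm=\sqrt{gn}$. Define
$$L=\lceil\ln n\rceil,\qquad \sigma=4+\lceil\log_n(1/\delta)\rceil,\qquad T=\sigma L,$$
$$R=\sqrt n+\sqrt{2nT/m},\qquad s=\lceil m/L^2\rceil,\qquad a=\lceil10/\beta\rceil.$$
We can afford to track $O(\sigma)$ constraints. In particular, if $\sigma\ge m$ we can compute every score directly. So assume $\sigma<m$. Then $m\ge6$, $s\le m/2$, $T<mL$, and $R\le L\sqrt n$.

Call $c$ a *contender* if $\sum_dD_d\le3mR$. For any candidate $c$, let $\theta$ be its $s$th smallest deficit, and let
$$\theta^+=(\sqrt\theta+L^2\sqrt T)^2.$$
Partition the rivals of $c$ into four sets:

- $H$, the rivals with $D_d>h/4$;
- $S$, the rivals outside $H$ with $0<D_d\le\theta^+$;
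- $Z$, the rivals with $D_d=0$;
- $U$, all remaining rivals.

Our relaxation enforces only the constraints of $H$, and it ignores wasted passes of rivals in $U$:
$$\text{minimize }\ W(k)=\sum_{d\in H\cup S\cup Z}\max\{0,q_d-D_d\}\quad\text{subject to }q_d\ge D_d\ \ (d\in H).\tag{2}$$
Shortening a lift never increases $W$, so we may require each nonzero lift to end at a member of $H$. Among the minimizers we choose one with the fewest nonzero lifts. It has at most $\sum_{d\in H}D_d$ of them, since for each $d\in H$ it suffices to keep $D_d$ lifts that pass $d$.

The dynamic program finds such a minimizer by tracking $H\cup S$ and charging one unit whenever a member of $H\cup S\cup Z$ is passed after its deficit has been met. We run it, with fixed tie-breaking, *on the election restricted to $H\cup S\cup Z\cup\{c\}$*. Its output names the last rival passed in each vote, and so determines a lift vector in the full election. We call this vector the *relaxed solution*. Figure 1 gives the algorithm.

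> 1. If $\sigma\ge m$, compute all scores by dynamic programming, output the winners and their score, and stop.
> 2. If for some $c\ne d$ fewer than $h/4$ votes rank $d$ directly above $c$, output "?".
> 3. For each contender $c$:
>    - If $|H\cup S|>(a+2)\sigma$, output "?".
>    - Compute the relaxed solution $k$.
>    - If $q_d(k)>D_d$ for some $d\in U$, output "?".
>    - Record the value $\sum_dD_d+W(k)$.
> 4. If no recorded value is at most $3mR$, output "?". Otherwise output the least recorded value and the contenders attaining it.

Figure 1: A benign scheme for $n\ge m^{2+\epsilon}$

**Lemma 3.1** *The algorithm in Figure 1 runs in time polynomial in $n$ and $1/\delta$, and every output other than "?" is correct.*

**Proof.** The running time is $n^{O(\sigma)}$.

A feasible vector for (1) costs $\sum_dD_d+\sum_d(q_d-D_d)$. So the recorded value is a lower bound on the score.

Conversely, suppose that the relaxed solution has $q_d<D_d$. Then $d\notin H$, and at least $h/4-q_d\ge D_d-q_d$ unlifted votes have $d$ at depth one. Lifting $c$ one place in $D_d-q_d$ of them meets this deficit and affects no other rival. Do this for each such $d$. By the test in Step 3, no pass of a rival in $U$ is wasted. The resulting vector therefore costs exactly the recorded value.

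Finally, every noncontender has score greater than $3mR$. ❑

### 3.2 Bounding the Probability of Failure

Call an event *likely* if it fails with probability $O(n^2e^{-T})$. Since $e^{-T}\le\delta n^{-4}$, a constant number of likely events hold together with probability at least $1-\delta$.

**Lemma 3.2** *It is likely that all of the following hold.*

1. *For all $c\ne d$ and $1\le\ell\le m/2$, at least $h/4$ votes have $d$ at depth $\ell$. Also, $\nu_c\ge n/2$ for all $c$.*
2. *Each contender has $\mu_c\le9R$, $|H|\le\sigma$, and $\sum_{d\in H}D_d\le32mT$, and its optimum in (2) is at most $64mT$.*
3. *Some candidate has $\sum_dD_d+64mT\le3mR$.*

**Proof.** Part 1 follows from the Chernoff and Hoeffding bounds, because $h/T\ge g/L\to\infty$.

Condition on the column of $c$, and put $X_d=M_d-\mu_c$. The sum $\sum_d|X_d|$ has mean at most $m\sqrt n$. It is a function of at most $mn$ independent signs, each of which affects it by at most two. So with probability at least $1-e^{-T}$,
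$$\sum_d|X_d|\le m\sqrt n+\sqrt{2mnT}=mR.\tag{3}$$
Next, $X_d$ takes at most $n+1$ values, and $\Pr[X_d\ge x]\le e^{-x^2/(2n)}$ for $x\ge0$. Hence
$$\mathrm E\Big[\exp\Big(\frac{X_d^2}{4n}\cdot\mathbf 1[X_d>h/4]\Big)\Big]\le1+(n+1)e^{-g/64}\le1+\frac1m.$$
By independence and Markov's inequality, with probability at least $1-e^{-T}$,
$$\sum_{d:\,X_d>h/4}X_d^2\le8nT.\tag{4}$$
Thus it is likely that (3) and (4) hold for every $c$.

Let $c$ be a contender. Since $M_d\le2D_d$, (3) gives $(m-1)\mu_c\le7mR$, and so $\mu_c\le9R\le h/8$. For $d\in H$ it follows that $X_d\ge2D_d-2-h/8\ge D_d$. By (4),
$$\sum_{d\in H}D_d^2\le8nT.$$
As $D_d>h/4$ on $H$, we obtain $|H|\le128T/g\le\sigma$ and $\sum_{d\in H}D_d\le32mT$.

By Part 1, each $d\in H$ has depth at most $\lceil4D_d/h\rceil\le8D_d/h$ in at least $D_d$ votes. This depth is below $m/2$ because $D_d\le\sqrt{8nT}=o(n)$. So all constraints of $H$ can be met with total lift at most $\sum_{d\in H}8D_d^2/h\le64mT$. This proves Part 2.

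For each $c$ we have $\Pr[\mu_c>R]\le e^{-T/m}$, and these events are independent. So it is likely that some $c$ has $\mu_c\le R$. For this candidate, (3) gives $\sum_dD_d\le mR+m\le2mR$. Since $64T\le64mL\le\sqrt n\le R$, Part 3 follows. ❑

**Lemma 3.3** *It is likely that each contender has $|S|\le(a+1)\sigma$.*

**Proof.** By Lemma 3.2 we may condition on a column of $c$ with $\mu_c\le9R$ and $\nu_c\ge n/2$.

Suppose first that $s>\sigma$. Then $T<m/L$, $R\le2\sqrt n$, and $s\le2m/L^2$. By the Berry–Esseen theorem, each rival independently has $M_d<0$ with probability at least a positive absolute constant. So at least $s$ deficits vanish, except with probability $e^{-\Omega(m)}\le e^{-T}$. In this case $\theta=0$.

If instead $s\le\sigma$, we use only that a contender has $\theta\le3mR/(m-s)\le6R$. In both cases at most $\sigma$ rivals have $D_d<\theta$.

It remains to count the positive deficits in $[\theta,\theta^+]$. Fix a possible value of $\theta$, namely $0$ in the first case, or an integer in $[0,6R]$ in the second. A deficit takes any given positive value with probability $O(n^{-1/2})$. So the expected count in this fixed interval, divided by $\sigma$,is
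$$O\Big(\frac{m\,(L^4T+L^2\sqrt{\theta T})}{\sigma\sqrt n}\Big)=O\big(L^5g^{-1/2}+L^4g^{-1/4}\big)\le g^{-1/5}/e.$$
For the second term we used that $\theta>0$ only when $\sigma\ge m/L^2$. The count therefore reaches $a\sigma$ with probability at most $g^{-a\sigma/5}\le n^{-2\sigma}\le e^{-T}$. A union bound over $c$ and $\theta$ finishes the proof. ❑

We must still show that the relaxed solution wastes no passes on $U$. The $s$ rivals with the smallest deficits serve as a control group. The relaxed solution passes them only about $\theta$ times each, on average, and since it does not see the rivals in $U$, it cannot pass any of those much more often.

**Lemma 3.4** *It is likely that, for each contender, the relaxed solution has $q_d\le\theta^+$ for all $d\in U$.*

**Proof.** Let $t_i$ be the utility of the last rival passed in vote $i$, with $t_i=u_{i,c}$ if $k_i=0$. Put $\lambda=\sum_i(t_i-u_{i,c})$.

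Fix a rival $d$. Form the partition and the relaxed solution for the election with $d$ deleted, keeping the parameters $h,s,L,T$ unchanged. The resulting values $t_i^{(d)}$ and $\lambda^{(d)}$ do not depend on the column of $d$. Given all other columns, the number of $i$ with $u_{i,c}<u_{i,d}<t_i^{(d)}$ is a sum of independent indicators with mean $\lambda^{(d)}$. It is therefore likely to be at most $(\sqrt{\lambda^{(d)}}+\sqrt T)^2$ for all $c$ and $d$.

If $d\in U$, then $D_d>\theta$. Deleting $d$ then changes neither $\theta$, nor the sets $H,S,Z$, nor the restricted election. So $t^{(d)}=t$, and
$$\sqrt{q_d}\le\sqrt\lambda+\sqrt T\qquad(d\in U).\tag{5}$$

To bound $\lambda$, condition on the column of $c$. Consider all sets $\Gamma$ of $s$ rivals, and all vectors $(l_i)$ with entries in $\{0,1/n,\dots,1\}$ that satisfy $u_{i,c}+l_i\le1$ and have at most $32mT$ nonzero entries. There are at most $2^m(n^2+1)^{32mT}\le e^{66mTL}$ choices. Fix one, and let $\lambda'=\sum_il_i$. The number of pairs $(i,d)$ with $d\in\Gamma$ and $u_{i,c}<u_{i,d}\le u_{i,c}+l_i$ is a sum of independent indicators with mean $s\lambda'$. So it is likely that, for all choices simultaneously, this number is at least
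$$s\lambda'-\sqrt{2s\lambda'\cdot67mTL}.$$

Now let $\Gamma$ consist of $s$ rivals with the smallest deficits, and obtain $l_i$ by rounding $t_i-u_{i,c}$ down to the grid. By Lemma 3.2 this is one of the permitted choices, and $\lambda'\ge\lambda-1$. Since $\Gamma\cap U=\emptyset$, the number of pairs is at most
$$\sum_{d\in\Gamma}q_d\le s\theta+W(k)\le s\theta+64mT.$$
Divide by $s\ge m/L^2$ and put $Y=67TL^3$. We get $\lambda'\le\theta+Y+\sqrt{2\lambda'Y}$, and hence $\sqrt{\lambda'}\le\sqrt\theta+3\sqrt Y$. By (5),
$$\sqrt{q_d}\le\sqrt\theta+3\sqrt Y+1+\sqrt T\le\sqrt\theta+L^2\sqrt T$$
for all $d\in U$. ❑

**Theorem 3.5** *For each $\epsilon>0$, there is a benign scheme for the range $n\ge m^{2+\epsilon}$.*

**Proof.** Lemma 3.1 gives correctness and the time bound. With probability at least $1-\delta$, the conclusions of Lemmas 3.2, 3.3, and 3.4 all hold. Since $D_d>\theta^+$ on $U$, every test in Figure 1 then succeeds. ❑

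A distributional problem is in AvgP if some always-correct algorithm for it has a running time $t$ with $\mathrm E[t(x)^\eta/|x|]<\infty$ for some $\eta>0$ [Lev86].

**Corollary 3.6** *Fix $\epsilon>0$. Draw $(m,n)$ from any distribution on the pairs with $n\ge m^{2+\epsilon}$, and then draw a uniformly random election of this size. Under the resulting distribution, finding all Dodgson winners is in* AvgP.

**Proof.** Following [Imp95], run the scheme with $\delta=2^{-j}$ for $j=1,2,\dots$ until it answers. It must answer once $\delta<(m!)^{-n}$. For some constant $b$, the time spent through call $j$ is at most $(mn2^j)^b$, and call $j$ is reached with probability at most $2^{1-j}$. So $\mathrm E[t^{1/(2b)}]=O(\sqrt{mn})$ for each $(m,n)$, while the input length is at least $mn$. ❑

## 4 Exact Winners with $m^{1+\epsilon}$ Voters

When $n$ is much smaller than $m^2$, a typical positive deficit far exceeds $h$. Lifts must then have length about $m/\sqrt n$, and one lift may serve several rivals. We first discard the candidates who lose to many rivals. We then decide most votes by estimating what a pass of each rival is worth. Finally, we remove most constraints altogether.

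### 4.1 Regular Elections

Let $\beta=\epsilon/(1+\epsilon)$, $J=\lceil2/\beta\rceil$, and $\Lambda=n^{\beta/(200J)}$. Theorem 3.5, with a smaller value of $\epsilon$, covers $n>m^2\Lambda$. So assume
$$m^{1+\epsilon}\le n\le m^2\Lambda.$$
Then $h\ge n^\beta$ and
$$\Lambda^{9J+30}\le h^{1/4}.\tag{6}$$
Put $\kappa=m/\sqrt n=\sqrt n/h$, which is at least $\Lambda^{-1/2}$. Define
$$K_0=\kappa\Lambda,\qquad K=2\kappa\Lambda^2,\qquad r=\Lambda^7\sqrt m.$$
Note that $K=o(m)$ and $rK/m=2\Lambda^9h^{-1/2}=o(1)$.

Let $V_0,\dots,V_J$ be the geometric progression from $V_0=\sqrt n/\Lambda$ to $V_J=h/\Lambda^2$. Since $\sqrt\Lambda\le V_0/V_J\le\sqrt n$, we have
$$2\le V_{j-1}/V_j\le h^{1/4}.$$
Put $n_j=V_j^2/\Lambda$, and let $M_d^{(j)}$ be the margin of $d$ in the first $n-n_j$ votes. We ignore the rounding of $\Lambda,K_0,K,r,V_j,n_j$ to integers, which affects only constants. An event is *overwhelming* if it fails with probability $n^{O(1)}e^{-\Omega(\Lambda)}$.

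For a candidate $c$, let
$$P=\{d\mid M_d\ge-2V_0\},\qquad P^+=\{d\mid M_d\ge-3V_0\}.$$
Call $c$ *light* if $|P^+|\le r$. In a fixed order of the rivals, let $I$ be the longest initial segment with $|P^+\cap I|\le r$. For a light candidate, $I$ contains all rivals.

A rival *occurs* in a vote if it has depth at most $K$ there. For a set $X$ of rivals, the *$X$-options* of a vote are $0$ and the depths of the members of $X$ that occur in it.

**Definition 4.1** *An election is* regular *if some candidate has $|P^+|\le\Lambda^2\sqrt m$ and the following hold for every candidate $c$.*

- **(R1)** *For all $d$ and $j$, $|M_d|\le\sqrt{n\Lambda}$ and $|M_d-M_d^{(j)}|\le V_j$.*
- **(R2)** *For all $d$ and $1\le\ell\le K$, between $2h/3$ and $2h$ votes have $d$ at depth $\ell$.*
- **(R3)** *Any two rivals occur together in at most $\Lambda^5$ votes.*
- **(R4)** *In each vote and for each $\ell$, at most $\Lambda+8\ell r/m$ members of $P\cap I$ have depth at most $\ell$.*
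- **(R5)** *If $c$ is light, $d\in P$, and $1\le\ell\le K$, then there are at most $\Lambda^{10}\sqrt h$ votes in which $d$ and another member of $P$ occur and two $P$-options differ by $\ell$.*
- **(R6)** *If $c$ is not light, at least $r/10$ members of $I$ have $M_d\ge V_0$.*

Regularity can be checked in polynomial time.

**Lemma 4.2** *A random election is regular with overwhelming probability.*

**Proof.** (R1), (R2), and (R3) follow from the Hoeffding and Chernoff bounds. In (R3) the mean is $O(nK^2/m^2)=O(\Lambda^4)$.

For (R4) and (R5) we must handle the dependence of $P$ on the votes. Fix an initial segment $I'$. Let $Q(\pi,X)$ be a property of a vote $\pi$ and a set $X$ that is preserved when $X$ grows. Suppose that a random vote satisfies it with probability at most $p$, for each fixed $X$ with $|X|\le r$.

Fix $t\le\Lambda$ votes, and let $X$ consist of the members of $I'$ whose margin in the *other* votes is at least $-2V_0-\Lambda$. Then $X$ is independent of the $t$ votes, and
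$$P\cap I'\subseteq X\subseteq P^+\cap I'.$$
So the probability that $|P^+\cap I'|\le r$ and all $t$ votes satisfy $Q(\cdot,P\cap I')$ is at most $p^t$.

Let $N$ count the votes satisfying $Q(\cdot,P\cap I')$, and set $N=0$ if $|P^+\cap I'|>r$. Taking $t=1$ gives $\Pr[N\ge1]\le np$. Taking $t=\Lambda$ gives $\mathrm E[N(N-1)\cdots(N-\Lambda+1)]\le(np)^\Lambda$, and hence
$$\Pr[N\ge3np+\Lambda]\le3^{-\Lambda}.\tag{7}$$

For a fixed $X$ with $|X|\le r$, a random vote has at least $j$ members of $X$ at depths up to $\ell$ with probability at most $\binom{\ell}{j}(r/(m-1))^j$. This is at most $2^{-\Lambda}$ when $j\ge\Lambda+8\ell r/m$. The bound on $\Pr[N\ge1]$, summed over $c$, $\ell$, and $I'$, proves (R4).

For (R5), fix $d$ and $\ell$, and let $Q$ be the property in (R5) with $X\cup\{d\}$ in place of $P$. It is witnessed by $d$ and $j\in\{1,2\}$ other members of $X$, whose $j+1$ depths obey one linear equation. There are $O(r^jK^j)$ possible witnesses, each of probability $O(m^{-j-1})$. So we may take $p=O(rK/m^2)$. Then $np=O(\Lambda^9\sqrt h)$, and (7) proves (R5).

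For the two remaining conditions, note that with overwhelming probability $|\nu_c-2n/3|\le\sqrt{n\Lambda}$ for all $c$. Given such a column of $c$, the Berry–Esseen theorem yields
$$p_c(x):=\Pr[M_d\ge x]=\overline\Phi\big((x-\mu_c)/\sqrt{\nu_c}\big)+O(n^{-1/2}),$$
where $\overline\Phi$ is the standard normal tail. As $V_0/\sqrt n=1/\Lambda$, inequality (A.1) gives $p_c(-3V_0)\le2p_c(V_0)+O(n^{-1/2})$. By the Chernoff bounds, with overwhelming probability each initial segment $I'$ satisfies
$$|P^+\cap I'|\le8\,|\{d\in I'\mid M_d\ge V_0\}|+O(\kappa+\Lambda).$$
If $c$ is not light, then $|P^+\cap I|=r$. Since $\kappa+\Lambda=o(r)$, (R6) follows.

Finally, let $z=\sqrt{2\ln(m/\Lambda^2)}$. By Cramér's theorem,
$$\Pr\big[\mu_c\le-z\sqrt{n/3}\big]=(1+o(1))\overline\Phi(z)\ge\Lambda/m.$$
These events are independent, so one of them holds except with probability $e^{-\Lambda}$. For the corresponding candidate,
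$$p_c(-3V_0)\le\overline\Phi\big(z/\sqrt2-O(1/\Lambda)\big)+O(n^{-1/2})=O(\Lambda/\sqrt m).$$
So $|P^+|\le\Lambda^2\sqrt m$ with overwhelming probability. ❑

**Lemma 4.3** *In a regular election, every Dodgson winner is light.*

**Proof.** By (R1) and (R2), each deficit is at most $\sqrt{n\Lambda}$ and can be met using depths at most $K_0$. So the candidate with $|P^+|\le\Lambda^2\sqrt m$ has score at most
$$K_0\cdot\Lambda^2\sqrt m\cdot\sqrt{n\Lambda}=\Lambda^{7/2}m^{3/2}.$$

Suppose that $c$ is not light, and put $\ell_0=V_0/(8h)$. Each rival supplied by (R6) must be passed at least $V_0/2$ times. By (R2), at least $V_0/4$ of these passes come from lifts longer than $\ell_0$. By (R4), a lift of length $\ell>\ell_0$ passes at most $\Lambda+8\ell r/m\le2\Lambda\ell/\ell_0$ of these rivals. Hence
$$\mathit{score}(c)\ge\frac r{10}\cdot\frac{V_0}4\cdot\frac{\ell_0}{2\Lambda}=\frac{\Lambda^4m^{3/2}}{640},$$
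and $c$ does not win. ❑

### 4.2 Narrowing the Options

Fix a light candidate $c$ in a regular election, and let
$$A=\{d\mid M_d^{(0)}\ge-V_0\}.$$
By (R1), $A$ contains every rival with positive deficit, and $A\subseteq P$. From now on, *options* are $A$-options. A vote is *pure* if exactly one member of $A$ occurs in it, and *mixed* if at least two do. Conditions (R2)–(R5) imply the following.

- **(T1)** At most $2\Lambda$ members of $A$ occur in any vote, and any two occur together in at most $\Lambda^5$ votes.
- **(T2)** For $d\in A$ and $\ell\ge1$, at most $\Lambda^{10}\sqrt h$ of the mixed votes in which $d$ occurs have two options differing by $\ell$.
- **(T3)** For $d\in A$ and $1\le\ell\le K$, between $h/2$ and $2h$ pure votes have $d$ at depth $\ell$.

For (T3), note that a mixed vote with $d$ at depth $\ell$ has the options $0$ and $\ell$, so it is counted in (T2).

For $0\le\ell\le K$, let $N_d(\ell)$ count the pure votes with $d$ at depth at most $\ell$. Extend $N_d$ beyond $K$ with increments of $h$. For real $z$, let $\tau_d(z)$ be the least integer $\ell\ge0$ with $N_d(\ell)\ge z$. By (T3),
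$$|\tau_d(z)-\tau_d(z')|\le2|z-z'|/h+1,\tag{8}$$
and $\tau_d$ takes each positive value on an interval of length at most $2h$.

We maintain a set $O_i^{(j)}$ of options for each vote $i$, starting with the set $O_i^{(0)}$ of all its options. A rival *varies* in a set of options if some, but not all, of them pass it. Let $b_d^{(j)}$ count the mixed votes in which every option of $O_i^{(j)}$ passes $d$. Let $v_d^{(j)}$ count the mixed votes in which $d$ varies.

Round $j$, for $j=1,\dots,J$, assigns to each $d\in A$ the price
$$y_d=\tau_d\big(M_d^{(j)}/2-b_d^{(j-1)}\big).$$
The *reduced cost* of an option is its length minus the prices of the members of $A$ that it passes. In each mixed vote, $O_i^{(j)}$ keeps the options of $O_i^{(j-1)}$ whose reduced cost is within
$$\theta_j=\Lambda^4V_j/h$$
of the minimum over $O_i^{(j-1)}$. All other votes keep their options.

We deliberately use $M_d^{(j)}$ rather than $M_d$. The omitted votes will supply fresh randomness for the next stage of the analysis.

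**Lemma 4.4** *Suppose that $c$ is light in a regular election, and that $v_d^{(j-1)}\le V_j$ for all $d\in A$ and $1\le j\le J$. Then every optimal lift vector has $k_i\in O_i^{(J)}$ for all $i$.*

**Proof.** Let $k$ be optimal. Each nonzero lift ends at a rival with positive deficit, and thus at a member of $A$.

Suppose that $k_i>K$, and set $k_i$ to zero. Each rival that is now one pass short can be passed in some other vote at cost at most $K_0$. By (R4), these repairs cost at most $K_0(\Lambda+8k_ir/m)<k_i$, contradicting optimality. So $k_i\in O_i^{(0)}$ for all $i$.

Let $q'_d$ be the number of passes of $d$ in mixed votes. By optimality, the remaining $\max\{0,D_d-q'_d\}$ passes use the shallowest pure votes. The greatest depth so used, or $0$ if none is used, is
$$t_d=\tau_d\big(\lfloor M_d/2\rfloor+1-q'_d\big).$$
By (R1) and (T3), $t_d<K_0$, and there is an unused pure vote with $d$ at depth $t_d+1$.

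Now change one mixed vote to another option. For each $d$ newly passed we can save $t_d$ in the pure votes. For each $d$ no longer passed we can compensate at cost $t_d+1$. Since $k$ is optimal, (T1) shows that under the prices $t_d$, the reduced cost of $k_i$ exceeds that of any other option by at most $2\Lambda$.

Assume inductively that $k_i\in O_i^{(j-1)}$ for all $i$. Then $0\le q'_d-b_d^{(j-1)}\le V_j$. By (R1), the arguments defining $t_d$ and $y_d$ differ by at most $2V_j$, and (8) gives $|t_d-y_d|\le4V_j/h+1$. So under the prices $y_d$, the reduced cost of $k_i$ is within
$$2\Lambda(2+4V_j/h)\le\theta_j$$
of the minimum, where we used $V_j\ge h/\Lambda^2$. Thus $k_i\in O_i^{(j)}$. ❑

### 4.3 Replacing Constraints by Prices

We now fix the option sets $O_i^{(J)}$ and simplify the objective. The current problem has a set $U\subseteq A$ of *unresolved* rivals, an integer cost for each option, and an additive constant. It asks for the least total cost subject to $q_d\ge D_d$ for $d\in U$. Initially $U=A$, each option costs its length, and the constant is zero.

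A vote is *private to $d\in U$* if $d$ is the only unresolved rival varying in it. It is *shared* if at least two unresolved rivals vary in it. Let $s_d$ count the shared votes in which $d$ varies.

For a vote $i$ private to $d$, let $a_i$ be the least cost of an option passing $d$ minus the least cost of an option not passing $d$. For integers $y\ge0$, define
$$f_d(y)=b_d^{(J)}+|\{i\text{ private to }d\mid a_i\le y\}|.$$
While $d$ is unresolved, its pure votes are private to it and keep their original costs. So the least $y$ with $f_d(y)\ge D_d$ is at most $K_0$, and
$$f_d(y)-f_d(y-1)\ge h/2\qquad(1\le y\le K).\tag{9}$$

**Pricing rule.** Let $d\in U$, and let $y\ge0$ be least with $f_d(y)\ge D_d$. Suppose that $y=0$ or $f_d(y-1)+s_d\le D_d$. Then remove $d$ from $U$, subtract $y$ from the cost of every option passing $d$, and add $yD_d$ to the constant.

**Lemma 4.5** *The pricing rule preserves the optimum.*

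**Proof.** The new objective is the old one minus $y(q_d-D_d)$, and a constraint is dropped. So the optimum cannot increase.

Conversely, take an optimal solution of the new problem. Changing votes that were private to $d$ affects no remaining constraint. We may therefore let each of them use a cheapest option under the new costs. Such an option passes $d$ if $a_i<y$ and does not if $a_i>y$. If $a_i=y$, we may choose.

If $y=0$, we can thus achieve $q_d\ge f_d(0)\ge D_d$. If $y>0$, let $s'\le s_d$ count the passes of $d$ in shared votes in which it varies. We can achieve every integer value of $q_d$ between $f_d(y-1)+s'$ and $f_d(y)+s'$, and this includes $D_d$. In either case we obtain a feasible solution of the old problem with the same value. ❑

Apply the rule repeatedly, always to the first eligible rival in a fixed order. When no rival is eligible, each $d\in U$ satisfies
$$f_d(y-1)<D_d<f_d(y-1)+s_d\quad\text{for some }1\le y\le K_0.\tag{10}$$
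Let $G$ be the simple graph on $A$ that joins two rivals if both vary in some $O_i^{(J)}$. In each vote, all varying unresolved rivals belong to one component of the induced graph $G[U]$. So the remaining problem splits into one independent problem per component. Votes in which no unresolved rival varies simply use a cheapest option. Figure 2 gives the full algorithm.

> 1. If the election is not regular, output "?". Let $\sigma=\lceil(4/\beta)(3+\log_n(1/\delta))\rceil$.
> 2. For each light candidate $c$:
>    - Perform the $J$ rounds of Section 4.2. If $v_d^{(j-1)}>V_j$ for some $d$ and $j$, output "?".
>    - Apply the pricing rule as long as possible.
>    - If a component of $G[U]$ has more than $\sigma$ vertices, output "?".
>    - Solve each component by dynamic programming, and record the total cost.
> 3. Output the least recorded value and the candidates attaining it.

Figure 2: The scheme for $m^{1+\epsilon}\le n\le m^2\Lambda$

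By Lemmas 4.3, 4.4, and 4.5, every output other than "?" is correct. The running time is $n^{O(\sigma)}$.

### 4.4 Bounding the Probability of Failure

Fix $c$. For $1\le j\le J+1$, let *block* $j$ consist of the votes $i$ with $n-n_{j-1}<i\le n-n_j$, where $n_{J+1}=0$. Block $j$ has at least $n_{j-1}/2$ votes.

Let $\mathcal F_0$ consist of the first $n-n_0$ votes, together with the following data for every vote:

- the utility $u_{i,c}$;
- the ordered list of rivals at depths at most $K$;
- the utility $u_i^*$ of the rival at depth $K$, or $u_i^*=1$ if there is none.

Let $\mathcal F_j$ additionally contain the complete votes of blocks $1,\dots,j$. Then $\mathcal F_0$ determines $A$ and whether (T1)–(T3) hold. When they hold, $\mathcal F_j$ determines the outcome of the first $j$ rounds. In the analysis we perform these rounds whether or not the algorithm's tests succeed.

Given $\mathcal F_0$, the utilities of the unlisted rivals in the votes of the blocks are independent and uniform on $[0,1]\setminus[u_{i,c},u_i^*]$. Call such a vote *free for $d$* if $d$ is unlisted, $u_{i,c}\ge1/4$, and $u_i^*\le3/4$. In a free vote, $d$ is above $c$ with conditional probability between $1/4$ and $3/4$.

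Since $K=o(m)$, a vote is free for $d$ with probability at least $1/4-o(1)$; it suffices to consider $u_{i,c}\in[1/4,1/2]$. So with overwhelming probability, at least a tenth of each block is free for each $d$. Call $\mathcal F_0$ *good* if this holds and (T1)–(T3) hold. For good $\mathcal F_0$, the Berry–Esseen theorem gives the following.

$(\ast)$ *Given $\mathcal F_{j-1}$, the contributions of block $j$ to the margins of different rivals are independent, and each takes any given value with probability $O(\sqrt\Lambda/V_{j-1})$.*

**Lemma 4.6** *Given a good $\mathcal F_0$, with overwhelming probability all $d\in A$ and $0\le j\le J$ satisfy*
$$v_d^{(j)}\le\Lambda^{15+9j}h^{-1/2}V_j.$$

**Proof.** By (T2), $v_d^{(0)}\le K\Lambda^{10}\sqrt h=2\Lambda^{13}h^{-1/2}V_0$.

For the inductive step, condition on $\mathcal F_{j-1}$. By $(\ast)$ and (T3), the prices $y_e$ of round $j$ are independent, and each takes any given *positive* value with probability $O(h\sqrt\Lambda/V_{j-1})$. Fix $d$, and condition on $y_d$ as well.

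Suppose that $d$ still varies in a mixed vote after round $j$. Then it varied there before the round. Moreover, the vote has options $\ell<\ell'$ such that the set $X$ of members of $A$ with depths in $(\ell,\ell']$ contains $d$ and satisfies
$$\Big|\ell'-\ell-\sum_{e\in X}y_e\Big|\le\theta_j.\tag{11}$$

One possibility is that $y_e=0$ for all $e\in X\setminus\{d\}$. Then $\ell'-\ell$ is within $\theta_j$ of $y_d$. By (T2), the number of such votes is at most
$$3\theta_j\Lambda^{10}\sqrt h=3\Lambda^{14}h^{-1/2}V_j.$$

The other possibility is that (11) holds with $y_e>0$ for some $e\in X\setminus\{d\}$. A vote has $O(\Lambda^3)$ choices of $(\ell,\ell',e)$. Given all other prices, (11) allows at most $3\theta_j$ values of $y_e$. So for each vote this event has probability
$$O\big(\Lambda^3\theta_jh\sqrt\Lambda/V_{j-1}\big)=O\big(\Lambda^{15/2}V_j/V_{j-1}\big).$$

The event depends only on the prices of the rivals other than $d$ that occur in the vote. By (T1), each vote in which $d$ occurs has such a rival in common with at most $2\Lambda^6$ others. Greedy coloring splits these votes into at most $2\Lambda^6+1$ classes, within each of which the events are independent. With overwhelming probability, the count in each class is at most twice its mean plus $2\Lambda$. Adding up,
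$$v_d^{(j)}\le\Lambda^8\frac{V_j}{V_{j-1}}\,v_d^{(j-1)}+5\Lambda^7+3\Lambda^{14}h^{-1/2}V_j.$$
Since $h^{-1/2}V_j\ge1$, the induction goes through. ❑

By (6), the bound of Lemma 4.6 is at most $\Lambda^{-15}h^{-1/4}V_j$. So the tests on $v_d^{(j-1)}$ in Figure 2 succeed. Also $v_d^{(J)}\le\Lambda^{-17}h^{3/4}$, and by (T1) the degrees in $G$ are at most
$$\Delta=2\Lambda^{-16}h^{3/4}.$$

A rival with many unresolved neighbors is more likely to stay unresolved. So we need to count connected sets with weights that reflect their internal degrees. The next lemma compares degree products with spanning trees; sharper comparisons of this kind are due to Kostochka [Kos95].

**Lemma 4.7** *Let $G$ be a simple graph with at most $m$ vertices and degrees at most $\Delta\ge1$. Write $\deg_S(d)$ for the degree of $d$ in $G[S]$. For each $s\ge1$,*
$$\sum_{\substack{|S|=s\\ G[S]\text{ connected}}}\ \prod_{d\in S}\deg_S(d)\le m(32\Delta)^s.$$

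**Proof.** The sum counts the pairs $(S,\phi)$ in which $\phi$ maps each vertex of $S$ to a neighbor in $S$. Each component of the digraph of $\phi$ has exactly one cycle. Choose a vertex on this cycle as a root, and delete its outgoing arc. What remains is a forest directed toward the roots. Extend it to a spanning tree of $G[S]$.

The graph $G$ has at most $m(4\Delta)^s$ subtrees on $s$ vertices: choose a starting vertex, a plane tree shape, and a neighbor for each edge. There are at most $2^s$ ways to mark the forest edges. For a forest component with $t$ vertices, there are at most $t^2\le4^t$ choices of the root and its image under $\phi$. These data determine $(S,\phi)$. ❑

**Lemma 4.8** *Condition on $\mathcal F_J$, where $\mathcal F_0$ is good and the bounds of Lemma 4.6 hold. The probability that (R1) holds and the final graph $G[U]$ has a component with $s$ vertices is at most $mh^{-s/4}$.*

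**Proof.** The graph $G$ and the option sets are now fixed. Fix a connected set $S$, and condition also on the margins of all rivals outside $S$.

Consider the modified pricing process that never removes a member of $S$. Whether another rival is eligible, and what its price is, do not depend on the deficits in $S$. So the entire modified run is fixed, including its final functions $f_d$ and numbers $s_d$. If $S$ is a component of $G[U]$ in the real run, then the two runs coincide. In that event, (T1) also gives $s_d\le\Lambda^5\deg_S(d)$ for $d\in S$. If the fixed numbers $s_d$ violate this bound, the event is impossible.

Under (R1), $D_d$ lies in an interval of length $V_J+1$ that is determined by $\mathcal F_J$. By (9), the windows in (10) have left endpoints at least $h/2$ apart. Their lengths are $s_d\le v_d^{(J)}\le h^{3/4}$. So at most one of them meets this interval, and $D_d$ must take one of at most $\Lambda^5\deg_S(d)$ fixed positive values.

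Apply $(\ast)$ to block $J+1$. The margins in $S$ are independent, and each such value has probability $O(\Lambda^{5/2}/h)$. Hence the probability that (R1) holds and $S$ is a component is at most
$$\prod_{d\in S}\frac{\Lambda^8\deg_S(d)}h.$$
By Lemma 4.7, the sum over all $S$ of size $s$ is at most $m(32\Delta\Lambda^8/h)^s\le mh^{-s/4}$. ❑

**Theorem 4.9** *For each $\epsilon>0$, there exist $\gamma>0$ and a benign scheme down to $\exp(-n^\gamma)$ for the range $n\ge m^{1+\epsilon}$.*

**Proof.** Use Theorem 3.5 if $n>m^2\Lambda$, and Figure 2 otherwise. Only the failure probability of Figure 2 remains to be bounded.

With overwhelming probability the election is regular, and for every candidate each block has enough free votes. Every light candidate then has a good $\mathcal F_0$. Apply Lemmas 4.6 and 4.8 and sum over the candidates. The probability of "?" is at most
$$n^{O(1)}e^{-\Omega(\Lambda)}+m^2\sum_{s>\sigma}h^{-s/4}\le n^{O(1)}e^{-\Omega(\Lambda)}+\delta/2.$$
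This is at most $\delta$ whenever $\delta\ge\exp(-\sqrt\Lambda)$. So we may take $\gamma=\beta/(400J)$. ❑

Taking $\delta=n^{-b}$ gives the following.

**Corollary 4.10** *For all fixed $\epsilon>0$ and $b>0$, a self-knowingly correct polynomial-time algorithm finds the Dodgson winners and their score in all but an $n^{-b}$ fraction of the elections of each size $(m,n)$ with $n\ge m^{1+\epsilon}$.*

## 5 Conclusions

For uniformly random elections with $n\ge m^{2+\epsilon}$, Dodgson winners can be found in average polynomial time. So the distinction drawn by Erdélyi et al. [EHRS07] can be overcome for this problem in nearly the whole range covered by the greedy heuristic. For $n\ge m^{1+\epsilon}$, the same polynomial tradeoff between time and failure probability holds down to $\exp(-n^\gamma)$. We have not optimized the polynomials or the thresholds on $n$, which depend on $\epsilon$ and are large.

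Three issues remain open. First, we do not know whether the problem is in AvgP for $n=m^{2+o(1)}$, or for $n=m^\alpha$ with $0<\alpha<2$. Our method in Section 4 needs a candidate who loses to few rivals, and it does not handle the rare elections that have none. Second, Levin's condition is weaker than polynomial expected time, and we do not claim the latter below the cubic range. Third, we compute exact scores only for candidates who might win. Ranking all candidates by Dodgson score in average polynomial time would require a further argument.

## A Probability Estimates

The first two estimates can be found in [BLM13], and the next two in Chapter XVI of [Fel71].

**Bounded differences.** Let $F$ be a function of $N$ independent variables, and suppose that changing one variable changes $F$ by at most $b$. Then $\Pr[F-\mathrm E[F]\ge x]\le\exp(-2x^2/(Nb^2))$ for $x\ge0$. For sums, this is Hoeffding's bound.

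**Chernoff bounds.** Let $X$ be a sum of independent indicators with mean $\lambda$, and let $x>0$. Then
$$\Pr\big[X<\lambda-\sqrt{2\lambda x}\big]\le e^{-x},\qquad \Pr\big[X>(\sqrt\lambda+\sqrt x)^2\big]\le e^{-x},\qquad \Pr[X\ge x]\le(e\lambda/x)^x.$$
In particular, $\lambda/2-x\le X\le2\lambda+2x$ with probability at least $1-2e^{-x}$.

**Berry–Esseen theorem.** Let $X$ be a sum of independent $\pm1$-valued variables, not necessarily identically distributed, with mean $\mu$ and variance $\nu>0$. Uniformly in $x$,
$$\Pr[X\ge x]=\overline\Phi\big((x-\mu)/\sqrt\nu\big)+O(\nu^{-1/2}).$$
Consequently, $X$ takes each value with probability $O(\nu^{-1/2})$.

**Cramér's theorem.** Let $X$ be the sum of $n$ independent copies of a fixed bounded variable with mean $0$ and variance $v>0$. For $0\le z=o(n^{1/6})$, we have $\Pr[X\ge z\sqrt{vn}]=(1+o(1))\overline\Phi(z)$.

**Normal tails.** For $z\ge1$, we have $\overline\Phi(z)=\Theta(e^{-z^2/2}/z)$. For all real $x$ and $0\le\eta=o(1/\sqrt{\ln n})$, and for large $n$,
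$$\overline\Phi(x-\eta)\le2\overline\Phi(x)+1/n.\tag{A.1}$$
If $x>2\sqrt{\ln n}$, the left side is at most $1/n$. Otherwise, the claim follows because the derivative of $-\ln\overline\Phi$ at $x$ is at most $1+\max\{x,0\}$.
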